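# Optimal Flattening of Hierarchies of Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of reward machines (HRM) describes a reinforcement learning task by finite-state machines that call one another. Every HRM is known to have a flat equivalent, which can be exponentially larger. We determine the worst-case cost of flattening *exactly*, and the cost of reaching *any intermediate height* within a factor of two. The latter is also exact when calls between machines skip no level. In particular, an HRM with $n$ states needs at most $3^{n/3}$ flat states, and this is attained whenever $3$ divides $n$. Lowering a fixed height $h$ to $k$ costs $\Theta(n^{\lceil h/k\rceil})$ states. The same exponent is needed merely to *approximate* an HRM better than chance on short traces.

## 1 Introduction

In the late 1990s, Alur and Yannakakis (1998) showed how to verify nested state machines without paying the exponential price of flattening them. The same price appears in reinforcement learning. A reward machine (RM; Toro Icarte et al., 2018) tracks the progress of a task from high-level events, and Furelos-Blanco et al. (2023) let RMs call each other to form a hierarchy (HRM).

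Their main theoretical result is that every HRM has a flat equivalent, whose numbers of states and edges can be exponential in the height $h$. Their example has $3h$ states and flattens to $2^h+1$ states and $2^h$ edges. This leaves open how large the blow-up can be, and whether a few levels of hierarchy can replace many. Moreover, the example accepts no trace shorter than $2^h$, so it gives no separation on episodes of polynomial length.

This paper makes three *contributions*:

1. We determine the cost of *height reduction* (Section 3). If there are $n_i$ states at height $i$, then $\prod_i n_i$ flat states suffice, and are necessary in the worst case. For any target height, merging blocks of consecutive levels is worst-case optimal: exactly for layered HRMs, and within a factor of two in general. Two propositions suffice for all these lower bounds.

2. We derive the *trade-off between height and size* (Corollary 3). For $n$ states, height $k$ costs $\Theta(k\,3^{n/(3k)})$ in general and $\Theta(n^{\lceil h/k\rceil})$ from a fixed height $h$. Thus removing a single level can square the size, up to a constant depending on $h$.

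3. We prove an *average-case* lower bound with the same exponent $\lceil h/k\rceil$, using one proposition and short traces (Section 4). We also bound the return of any policy that uses a small flat RM as its memory.

## 2 Background

Let $\mathcal P$ be a finite set of propositions and $\Sigma=2^{\mathcal P}$ the set of *labels*. A *trace* is a non-empty word over $\Sigma$, and $\varepsilon$ is the empty word. We use the model of Furelos-Blanco et al. (2023).

**Hierarchies of Reward Machines.** An RM has finitely many states, an initial state, and disjoint sets of accepting and rejecting states. An HRM is a finite set of RMs containing a *root* and a *leaf* $M_\top$, whose only state is accepting. An *edge* $(u,v,M)$ joins two states $u,v$ of one RM, possibly equal, and *calls* the RM $M$. It carries a formula over $\mathcal P$ in disjunctive normal form, its *context*. Calls are not circular, and no edge leaves an accepting or rejecting state.

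The leaf has *height* $0$. The height of any other RM is one more than the largest height it calls, or $1$ if it has no edges. A state has the height of its RM, and an HRM has the height of its root. An HRM of height $1$ is *flat*.

We assume that every RM is reachable from the root through calls. We also assume that every non-leaf RM has an accepting state, and that its initial state is neither accepting nor rejecting. The leaf is omitted from state counts.

**Traversals.** A label *enables* $(u,v,M)$ if it satisfies the context and, unless $M=M_\top$, also enables an edge out of the initial state of $M$. HRMs are deterministic: a label enables at most one edge out of each state.

If a label enables no edge out of the current state, nothing changes. Otherwise, the HRM follows enabled edges down to the leaf, pushing their targets onto a stack. It then pops states until it obtains a non-accepting state or a state of the root, which becomes the current state.

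A trace is *accepted* if it ends in an accepting state of the root, and *rejected* if it ends in a rejecting state of any RM. Two HRMs are *equivalent* if they accept the same traces and reject the same traces. The reward is $1$ upon acceptance and $0$ otherwise, so equivalence preserves rewards.

## 3 Height Reduction of HRMs

We measure an HRM by its number of states at each height.

**Definition 1.** The *profile* of an HRM of height $h$ is $\mathbf n=(n_1,\dots,n_h)$, where $n_i\ge2$ is the total number of states of height $i$. The HRM is *layered* if RMs of height $i$ call only the leaf and RMs of height $i-1$.

**Definition 2.** For a profile $\mathbf n$ and $k\ge1$, let
$$
F_k(\mathbf n)=\min_{\substack{0=m_0<m_1<\dots<m_r=h\\ r\le k}}\ \sum_{t=1}^{r}\ \prod_{m_{t-1}<i\le m_t}n_i .
$$
The intervals $(m_{t-1},m_t]$ are called *blocks*.

Merging each block into one level gives the following upper bound, proved in Appendix A.2. It does not depend on the number of edges or propositions.

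**Theorem 1.** *Every HRM with profile $\mathbf n$ has an equivalent HRM of height at most $k$ with fewer than $2F_k(\mathbf n)$ states. If $k=1$ or the HRM is layered, then $F_k(\mathbf n)$ states suffice.*

An equivalent HRM need not resemble the original, so one might hope to do better than merging. In Appendix A.3 we show that this is impossible in the worst case, for every profile.

**Theorem 2.** *For every profile $\mathbf n$ there is a layered HRM $W$ with that profile such that, for every $k$, each HRM of height at most $k$ accepting the same traces has at least $F_k(\mathbf n)$ states and $F_k(\mathbf n)-k$ edges. The HRM $W$ has two propositions, one RM per height, no rejecting states, and two edges out of each non-accepting state.*

**Example 1.** The example of Furelos-Blanco et al. (2023) has profile $(3,\dots,3)$ and needs $2^h+1$ flat states. The worst case for this profile is exactly $3^h$. For $h=5$, their example flattens to $33$ states, whereas the smallest equivalents of $W$ of heights at most $1,2,3,4,5$ have $243,36,21,18,15$ states.

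The construction for Theorem 1 has at most $2^{|\mathcal P|}$ edges per state. For $k\le h$ we have $F_k(\mathbf n)\ge\sum_i n_i\ge2k$. Hence, for any fixed number of propositions greater than one, the worst-case number of edges is also $\Theta(F_k(\mathbf n))$.

Let $S_k(n)$ be the least number such that every HRM with at most $n$ states has an equivalent of height at most $k$ with at most $S_k(n)$ states. Define $S_{h,k}(n)$ likewise for HRMs of height $h$. Optimizing over profiles gives the following (Appendix A.4).

**Corollary 3.**

*(a) For $n\ge2$, $S_1(n)$ equals $3^{n/3}$, $4\cdot3^{(n-4)/3}$ or $2\cdot3^{(n-2)/3}$, according as $n\equiv0$, $1$ or $2\pmod 3$.*

*(b) For $1\le k\le n/3$, we have $\frac13k\,3^{n/(3k)}\le S_k(n)\le22k\,3^{n/(3k)}$.*

*(c) For fixed $k\le h$, we have $S_{h,k}(n)=\Theta(n^{\lceil h/k\rceil})$.*

Counting stack contents gives only the exponent $h/k$ in (c). For $k=h-1$, that would be $1+1/(h-1)$, whereas the true exponent is $2$.

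## 4 Approximation of HRMs

A learned HRM is tested only on sampled episodes, so exact equivalence may be more than an agent needs. The next theorem, proved in Appendix B.2, shows that allowing errors does not lower the exponent.

**Theorem 4.** *For all $h\ge2$ and $\ell\ge1$, there are a layered HRM $G$ of height $h$ and a distribution $\mu$ on traces of length at most $9h\ell$ with the following properties.*

1. *$G$ has one proposition, one RM per height, at most $2^{\ell+3}+3$ states per RM, and at most two edges per state.*
2. *Under $\mu$, $G$ accepts with probability $1/2$ and rejects otherwise.*
3. *If $k<h$ and $H'$ has $N$ states and height at most $k$, then*
$$
\Pr_{\lambda\sim\mu}\bigl[H'\text{ and }G\text{ agree on whether to accept }\lambda\bigr]\le\frac12+8kh\ell\sqrt{\frac{N}{2^{\ell\lceil h/k\rceil}}}.
$$

For fixed $h$, the HRM $G$ has $n=\Theta(2^\ell)$ states. An advantage $\eta$ over guessing therefore needs $\Omega(\eta^2n^{\lceil h/k\rceil}/\log^2n)$ states, on traces of length $O(\log n)$. By Corollary 3, $O(n^{\lceil h/k\rceil})$ states give exact equivalence on all traces. At the other extreme, $\ell=1$ gives an exponential separation from flat HRMs with at most $19$ states per RM and traces of length at most $9h$.

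A small flat RM also fails as a memory for acting, whatever rewards it assigns (Appendix B.3).

**Proposition 5.** *There is a labeled Markov decision process (MDP) with $O(h\ell)$ states, two actions and at most $9h\ell$ steps per episode, whose goal traces are those accepted by $G$, with the following properties. Some policy that sees the current state of $G$ always reaches the goal. Any policy, possibly randomized, that sees only the MDP state and the state of an $N$-state flat HRM reaches it with probability at most $\frac12+\frac12\sqrt{N/2^{h\ell}}$.*

## 5 Related Work

**RMs and Their Extensions.** The closest results are the two flattening theorems of Furelos-Blanco et al. (2023). Our upper bound refines their substitution of called RMs into callers, by identifying copies that have the same pending non-accepting return states. Counting reward automata (Bester et al., 2023) and pushdown RMs (Varricchione et al., 2025) extend RMs beyond regular tasks. The latter work bounds policy sizes by counting stack contents.

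**Succinctness of Hierarchies.** Exponential gaps to flat models are known for hierarchical state machines (Alur and Yannakakis, 1998; Alur et al., 1999), constant-height pushdown automata (Geffert et al., 2010), and hierarchical MDPs (Hahn et al., 2022). Bounded-depth bracket languages show that a flat machine may have to remember a whole stack (Hewitt et al., 2020). Thus growth of order $n^h$ for full flattening at fixed height is a familiar phenomenon. Malcher and Pighizzini (2009) study trade-offs for a different resource, the number of turns of a pushdown. To our knowledge, the exact formula, the matching bounds at intermediate heights, and the average-case height hierarchy are new.

**Proof Techniques.** Lemma A.3 is an instance of the classical unique factorization of prefix codes (Berstel et al., 2010; Czyzowicz et al., 2003), and we include a proof. Our use of Parseval's identity follows the standard communication lower bound for the inner product (Chor and Goldreich, 1988), and Proposition 5 is a direct application of that argument. Theorem 4 must also handle a stack whose states divide the input among themselves adaptively.

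## 6 Conclusions and Future Work

We have determined the exact worst-case cost of flattening an HRM, and of reducing a layered HRM to any height. We have also shown that approximation does not improve the exponent $\lceil h/k\rceil$.

Two gaps remain: a factor below two for non-layered HRMs at intermediate heights, and a factor $\log^2 n$ in the average case at fixed height. Our bounds count states and edges, and accounting for the lengths of contexts is a further direction.

## References

- Alur, R., Kannan, S., and Yannakakis, M. Communicating hierarchical state machines. *ICALP*, 1999.
- Alur, R. and Yannakakis, M. Model checking of hierarchical state machines. *FSE*, 1998.
- Berstel, J., Perrin, D., and Reutenauer, C. *Codes and Automata*. Cambridge University Press, 2010.
- Bester, T., et al. Counting reward automata: Sample efficient reinforcement learning through the exploitation of reward function structure. arXiv:2312.11364, 2023.
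- Chor, B. and Goldreich, O. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 17(2), 1988.
- Czyzowicz, J., Fraczak, W., Pelc, A., and Rytter, W. Linear-time prime decomposition of regular prefix codes. *Int. J. Found. Comput. Sci.*, 14(6), 2003.
- Furelos-Blanco, D., Law, M., Jonsson, A., Broda, K., and Russo, A. Hierarchies of reward machines. *ICML*, 2023. arXiv:2205.15752.
- Geffert, V., Mereghetti, C., and Palano, B. More concise representation of regular languages by automata and regular expressions. *Inf. Comput.*, 208(4), 2010.
- Hahn, E. M., et al. Recursive reinforcement learning. *NeurIPS*, 2022.
- Hewitt, J., et al. RNNs can generate bounded hierarchical languages with optimal memory. *EMNLP*, 2020.
- Malcher, A. and Pighizzini, G. Descriptional complexity of bounded context-free languages. arXiv:0905.1045, 2009.
- Toro Icarte, R., Klassen, T. Q., Valenzano, R., and McIlraith, S. A. Using reward machines for high-level task specification and decomposition in reinforcement learning. *ICML*, 2018.
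- Varricchione, G., Klassen, T. Q., Alechina, N., Dastani, M., Logan, B., and McIlraith, S. A. Pushdown reward machines for reinforcement learning. arXiv:2508.06894, 2025.

## A Height Reduction Details

We first express traversals as rewriting of words, and then prove the results of Section 3.

### A.1 Configurations

A *configuration* is a word of non-accepting states whose heights strictly increase from left to right. During a traversal, the configuration is the current state followed by the stack from top to bottom, with accepting states erased. Write $\bar v=\varepsilon$ if $v$ is accepting, and $\bar v=v$ otherwise.

Let $u$ be non-accepting and $a\in\Sigma$. If $a$ enables no edge out of $u$, put $u\cdot a=u$. Otherwise there is a unique *chain* of enabled edges $e_1,\dots,e_c$, where $e_1$ leaves $u$, each $e_{j+1}$ leaves the initial state of the RM called by $e_j$, and $e_c$ calls the leaf. If their targets are $v_1,\dots,v_c$, put
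$$u\cdot a=\bar v_c\cdots\bar v_1.$$

Set $(uw)\cdot a=(u\cdot a)w$ and $\varepsilon\cdot a=\varepsilon$, and extend this action to words of labels. If $u^0$ is the initial state of the root, then $\lambda$ is accepted iff $u^0\cdot\lambda=\varepsilon$. It is rejected iff $u^0\cdot\lambda$ begins with a rejecting state. Reading labels never increases the largest height in a configuration.

Let $K(w)$ be the set of $\lambda\in\Sigma^*$ such that $w\cdot\lambda=\varepsilon$ and no proper prefix of $\lambda$ has this property. This set is prefix-free, and it contains $\varepsilon$ only if $w=\varepsilon$. In a configuration $ww'$, the part $w'$ is untouched until $w$ has disappeared, so
$$K(ww')=K(w)K(w').\tag{1}$$

Also, $w\cdot\lambda=\varepsilon$ iff $\lambda\in K(w)\Sigma^*$. Hence, for configurations $w,w'$ of any two HRMs over $\mathcal P$,
$$K(w)=K(w')\implies K(w\cdot\lambda)=K(w'\cdot\lambda)\quad\text{for all }\lambda.\tag{2}$$

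### A.2 Proof of Theorem 1

Let $H$ have profile $\mathbf n$, and fix $m_0<\dots<m_r$ attaining $F_k(\mathbf n)$.

**Merging Algorithm.** Put $M_\top^*=M_\top$. For each RM $M$ of height $j\in(m_{t-1},m_t]$, with initial state $u^0_M$, define a new RM $M^*$ as follows.

1. Create a state $[w]$ for each configuration $w$, including $\varepsilon$, whose heights lie in $(m_{t-1},j]$ and whose letter of height $j$, if any, belongs to $M$.
2. Let $[u^0_M]$ be initial and $[\varepsilon]$ the only accepting state. Let $[w]$ be rejecting iff $w$ begins with a rejecting state.
3. For each state $[uw]$ and label $a$ enabling an edge out of $u$, take the chain $e_1,\dots,e_c$. Let $e_g$ be its first edge that calls an RM $M'$ of height at most $m_{t-1}$. Add the conjunction satisfied only by $a$ as a disjunct to the context of
$$\bigl([uw],\ [\bar v_g\cdots\bar v_1w],\ (M')^*\bigr).$$

The target in step 3 is a state of $M^*$, because $v_1$ is in the RM of $u$, and $v_2,\dots,v_g$ have successively smaller heights in the same block.

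Let $H^*$ consist of the starred root and the RMs reachable from it. It is deterministic, since a label satisfies at most one context out of each state. An RM built from block $t$ has height at most $t$, so $H^*$ has height at most $k$.

*Proof of Theorem 1.* Let $\pi$ erase the brackets in a configuration of $H^*$. We show by induction on the block that $a$ enables an edge out of $[uw]$ iff it enables one out of $u$, and that
$$\pi([uw]\cdot a)=(uw)\cdot a.$$

If $a$ enables no edge out of $u$, neither HRM moves. Otherwise, use the notation of step 3. If $M'$ is the leaf, then $g=c$ and both claims are immediate. If not, $a$ enables $e_{g+1}$, so by induction it enables an edge out of $[u^0_{M'}]$. The edge of step 3 is therefore enabled, and
$$\pi([uw]\cdot a)=(u^0_{M'}\cdot a)\,\bar v_g\cdots\bar v_1w=(uw)\cdot a.$$

Thus $\pi$ maps the traversal of $H^*$ to that of $H$. A configuration is empty, or begins with a rejecting state, iff its image does. The two HRMs are therefore equivalent.

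It remains to count states. Every RM has an accepting state, so a configuration has at most $n_i$ choices at height $i$, including the choice of no letter. If $M$ has $|M|$ states and height $j\in(m_{t-1},m_t]$, then $M^*$ has at most $|M|\prod_{m_{t-1}<i<j}n_i$ states. All RMs of height $j$ together therefore contribute at most
$$Q_j=\prod_{m_{t-1}<i\le j}n_i.$$

Within a block, $Q_j$ at least doubles at each step. Block $t$ thus contributes fewer than $2Q_{m_t}$ states, which gives the general bound.

If $H$ is layered, every non-leaf $M'$ in step 3 has height exactly $m_{t-1}$. Only RMs of the original heights $m_1,\dots,m_r$ are then retained, giving at most $\sum_tQ_{m_t}=F_k(\mathbf n)$ states. If $k=1$, only the root is retained, giving at most $F_1(\mathbf n)$ states. ∎

### A.3 Proof of Theorem 2

**The Hierarchy $W$.** Let $\mathcal P=\{p_0,p_1\}$, with subscripts read modulo $2$, and let $M_0=M_\top$. For $1\le i\le h$, the RM $M_i$ has one accepting state and the states $(i,j)$, where $j$ is read modulo $n_i-1$. Its initial state is $(i,0)$, and the root is $M_h$. Put
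$$\psi_{i,0}=p_i,\qquad \psi_{i,j}=p_0\lor p_1\quad(j\ne0).$$

Two edges leave $(i,j)$, and both call $M_{i-1}$. One has context $\psi_{i,j}$ and target $(i,j+1)$. The other has context $\neg\psi_{i,j}$ and leads to the accepting state. Every label enables exactly one of them. With the convention $(0,0)\cdot a=\varepsilon$,
$$
(i,j)\cdot a=\begin{cases}\bigl((i-1,0)\cdot a\bigr)\,(i,j+1)&\text{if }a\models\psi_{i,j},\\ (i-1,0)\cdot a&\text{otherwise.}\end{cases}\tag{3}
$$

Write $\mathsf o=\emptyset$ and $\mathsf f=\{p_0,p_1\}$. By (3), reading $\mathsf o$ deletes the first letter of a configuration, and
$$(i,j)\cdot\mathsf f=(1,1)\cdots(i-1,1)(i,j+1).$$
In particular, $\mathsf f\mathsf o^{i-1}$ *rotates* a first letter $(i,j)$ to $(i,j+1)$.

We show that the configurations of $W$ are reachable and distinguishable, and that their languages split only between letters.

**Lemma A.1.** *If the last letter of a configuration $w$ of $W$ has height $i$, then every non-empty configuration with heights at most $i$ equals $w\cdot\lambda$ for some $\lambda$.*

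*Proof.* By deletions and rotations we reach every one-letter configuration $(i,j)$. This settles $i=1$. For $i\ge2$, we have
$$(i,j-1)\cdot\mathsf f\mathsf o^{i-2}=(i-1,1)(i,j).$$
Also, $(i,0)\cdot\{p_{i-1}\}$ ends in $(i-1,1)$, so deletions lead to the one-letter configuration $(i-1,1)$.

By induction, $(i-1,1)$ can be rewritten into any non-empty configuration $w'$ with heights below $i$. It never becomes empty on the way, since $\varepsilon$ is absorbing. We therefore reach both $w'$ and $w'(i,j)$. ∎

**Lemma A.2.** *Distinct configurations $w,w'$ of $W$ satisfy $K(w)\ne K(w')$.*

*Proof.* Suppose $K(w)=K(w')$. The only power of $\mathsf o$ in $K(w)$ is $\mathsf o^{|w|}$, so (2) gives $|w\cdot\lambda|=|w'\cdot\lambda|$ for all $\lambda$. After deleting a common prefix, we may assume that the first letters $(i,j)$ and $(i',j')$ differ.

Reading $\mathsf f$ increases the lengths by $i-1$ and $i'-1$, so $i=i'$. After rotations, we may assume $j=0$ and $j'\ne0$. The label $\{p_{i+1}\}$ satisfies $\psi_{i,j'}$ but not $\psi_{i,0}$. By (3), it produces different lengths, a contradiction. ∎

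**Lemma A.3.** *Let $w$ be a configuration of $W$, and let $A,B\subseteq\Sigma^*$ be prefix-free with $AB=K(w)$. Then $w=w'w''$ with $A=K(w')$ and $B=K(w'')$.*

*Proof.* Put $L=K(w)$ and $\alpha^{-1}L=\{\beta:\alpha\beta\in L\}$. Since $\mathsf o^{|w|}\in L$, the set $B$ is non-empty and $\mathsf o^j\in A$ for some $j\le|w|$. Write $w=w'w''$ with $|w'|=j$. By (1), $L=K(w')K(w'')$, and $\mathsf o^j\in K(w')$.

Since $A$ is prefix-free, $\alpha^{-1}L=B$ for every $\alpha\in A$. Applying this to both factorizations with $\alpha=\mathsf o^j$ gives $B=K(w'')$.

If no prefix of $\alpha$ lies in $A$, then every word of $\alpha^{-1}L$ has a proper suffix in $B$. In that case $\alpha^{-1}L$ misses the shortest words of $B$. Hence $A$ consists exactly of the prefix-minimal words $\alpha$ with $\alpha^{-1}L=B$. The same description applies to $K(w')$, so $A=K(w')$. ∎

*Proof of Theorem 2.* Let $H'$ have height at most $k$ and accept the same traces as $W$. Say that a non-accepting state $q$ of $H'$ *represents* a configuration $w$ of $W$ if $K(q)=K(w)$. Such a $w$ is non-empty, and it is unique by Lemma A.2.

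Let $m_t$ be the largest height of a letter in any configuration represented by a state of height at most $t$. Put $m_t=0$ if there is none. The initial state of the root of $H'$ represents $(h,0)$, so
$$0=m_0\le m_1\le\dots\le m_k=h.$$

Fix $t$ with $m_{t-1}<m_t$, and a non-empty configuration $w$ of $W$ with heights in $(m_{t-1},m_t]$. We claim that a single state of height $t$ represents $w$.

Some state $q$ of height at most $t$ represents a configuration whose last letter has height $m_t$. By Lemma A.1 and (2), there is $\lambda$ with $K(q\cdot\lambda)=K(w)$. Write $q\cdot\lambda=q_1\cdots q_r$. Here $r\ge1$, and the heights are strictly increasing and at most $t$.

By (1) and repeated use of Lemma A.3, each $q_j$ represents a factor of $w$. All letters of this factor have height greater than $m_{t-1}$, so $q_j$ has height at least $t$. Thus every $q_j$ has height exactly $t$. This forces $r=1$ and proves the claim.

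There are $\prod_{m_{t-1}<i\le m_t}n_i-1$ choices of $w$, and they are represented by distinct non-accepting states of height $t$. Each of these states has an outgoing edge, since $K(w)\ne\emptyset$. There is also an accepting state of height $t$.

The distinct values among $m_0,\dots,m_k$ define at most $k$ blocks. Summing over them gives at least $F_k(\mathbf n)$ states and $F_k(\mathbf n)-k$ edges. ∎

### A.4 Proof of Corollary 3

(a) By Theorems 1 and 2, $S_1(n)$ is the largest product of integers $n_i\ge2$ with sum at most $n$. At a maximum the sum is $n$. Replacing a part $m\ge5$ by $3$ and $m-3$ increases the product. Replacing $4$ by $2,2$ preserves it, and replacing $2,2,2$ by $3,3$ increases it. Some maximizer therefore consists of threes and at most two twos, which gives the stated values.

(b) For the lower bound, take $h=\lfloor n/3\rfloor\ge k$ and $n_i=3$. By convexity, a partition into $r\le k$ blocks costs at least $r3^{h/r}$. This function decreases on $[1,h]$, so
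$$F_k(\mathbf n)\ge k3^{h/k}\ge\tfrac13k3^{n/(3k)}.$$

For the upper bound, lay consecutive segments of lengths $n_1,\dots,n_h$ in $[0,n)$. Divide $[0,n)$ into $k$ half-open cells of length $c=n/k$, and group the levels whose midpoints lie in the same cell. Blocks with one level cost at most $n=kc\le2k3^{c/3}$ in total.

A block with first level $i$ and last level $j>i$ satisfies
$$n_i/2+n_{i+1}+\dots+n_{j-1}+n_j/2\le c.$$
Every positive integer $m$ satisfies $m\le3^{m/3}$ and $m\le3\cdot3^{m/6}$, so this block costs at most $9\cdot3^{c/3}$. Hence $F_k(\mathbf n)\le11k3^{n/(3k)}$, and Theorem 1 applies.

(c) Put $d=\lceil h/k\rceil$. Using blocks of at most $d$ levels gives $F_k(\mathbf n)\le kn^d$. Conversely, every partition has a block with at least $d$ levels. For $n\ge2h$, the profile $n_i=\lfloor n/h\rfloor$ thus has $F_k(\mathbf n)\ge\lfloor n/h\rfloor^d$. ∎

## B Approximation Details

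We construct an HRM that computes an inner product modulo $2$. A called RM returns no value, so each RM passes its partial sum to its caller through the *time* at which it returns.

### B.1 The Hierarchy $G$

Let $\mathcal P=\{p\}$, and write the labels $\emptyset$ and $\{p\}$ as the bits $0$ and $1$. Sums and inner products of bits are taken modulo $2$.

**Machines.** Let $M_0=M_\top$. For $1\le i\le h$, the RM $M_i$ has its own copy of the following states and edges, with initial state $A_\varepsilon$. Here $b,c$ are bits, and $r\in\{0,1\}^\ell$ except in the first row.

| State | Label | Called RM | Target |
|---|---|---|---|
| $A_r$, with $r$ of length below $\ell$ | $b$ | leaf | $A_{rb}$ |
| $A_r$ | any | $M_{i-1}$ | $C_r$ |
| $C_r$ | $1$ | leaf | $D_{r,1}$ |
| $C_r$ | $0$ | leaf | $C'_r$ |
| $C'_r$ | any | leaf | $D_{r,0}$ |
| $D_{r,c}$ | $1$ | leaf | $D'_{r,c}$ |
| $D_{r,c}$ | $0$ | leaf | $Z_c$ |
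| $D'_{r,c}$ | $b$ | leaf | $D_{r_2\cdots r_\ell r_1,\ c+br_1}$ |

For $i<h$, the state $Z_0$ is accepting, and $Z_1$ moves to $Z_0$ on any label. The root $M_h$ instead has two further states: $Z_c$ moves to the accepting state on label $c$, and to the rejecting state on the other label. All these additional edges call the leaf. Each RM has at most
$$(2^{\ell+1}-1)+2^{\ell+1}+2^{\ell+2}+4=2^{\ell+3}+3$$
states.

**Traces.** For bits $b_1,\dots,b_{2\ell}$, let
$$\operatorname{enc}(b_1\cdots b_{2\ell})=01\;1b_1\;1b_2\cdots1b_{2\ell}\;0.$$
Choose $x_1,\dots,x_h\in\{0,1\}^\ell$, $y_1,\dots,y_h\in\{0,1\}^{2\ell}$ and $z\in\{0,1\}$ independently and uniformly. Let $\mu$ be the distribution of
$$\lambda=x_h\cdots x_1\,\sigma,\qquad\sigma=\operatorname{enc}(y_1)\cdots\operatorname{enc}(y_h)\,z.$$
The suffix $\sigma$ has length $T=h(4\ell+3)+1\le8h\ell$, so $|\lambda|\le9h\ell$. Define $c_0=1$ and $c_i=c_{i-1}+\langle x_ix_i,y_i\rangle$, where $x_ix_i$ is $x_i$ written twice.

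**Lemma B.1.** *$G$ accepts $\lambda$ if $z=c_h$, and rejects it otherwise.*

*Proof.* After $x_h\cdots x_1$, the configuration is $A_{x_1}C_{x_2}\cdots C_{x_h}$, with its $i$-th letter in $M_i$. We claim that $M_i$ is in $D_{x_i,c_{i-1}}$ after the opening $01$ of $\operatorname{enc}(y_i)$. For $i=1$, the call to the leaf consumes the $0$, and $C_{x_1}$ reads the $1$.

Given the claim for $i$, the rest of $\operatorname{enc}(y_i)$ leads to $Z_{c_i}$. Suppose $i<h$. If $c_i=0$, control returns at once, and $C_{x_{i+1}}$ goes to $D_{x_{i+1},0}$ on the next $01$. If $c_i=1$, then $M_i$ consumes the $0$, and $C_{x_{i+1}}$ goes to $D_{x_{i+1},1}$ on the $1$. This proves the claim. The root therefore reads $z$ in state $Z_{c_h}$. ∎

### B.2 Proof of Theorem 4

Parts 1 and 2 follow from the construction and Lemma B.1. For part 3, let $d=\lceil h/k\rceil\ge2$. Call an interval of positions of $\sigma$ *long* if, for at least $d$ indices $i$, it contains the positions of $\ell$ consecutive bits of $y_i$.

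**Lemma B.2.** *Every partition of the positions of $\sigma$ into at most $k$ intervals contains a long interval.*

*Proof.* We assign each index $i$ to an interval. If the bits of $y_i$ meet at most two intervals, choose one containing $\ell$ consecutive bits. Otherwise choose an interval that they meet, other than the first and last. Such an interval contains no bit of any other $y_{i'}$, so it receives no other index.

Some interval receives at least $d\ge2$ indices. All of them were assigned by the first rule, so that interval is long. ∎

*Proof of Theorem 4, part 3.* Call the positions of $z$ and of the bits of the $y_i$ *free*. For $x=(x_1,\dots,x_h)$, let $\rho(x)\in\{0,1\}^T$ carry $x_ix_i$ on the positions of $y_i$, the bit $1$ on the last position, and $0$ elsewhere. Put $\chi_x(\sigma)=(-1)^{\langle\rho(x),\sigma\rangle}$. By Lemma B.1, $G$ accepts iff $\chi_x(\sigma)=-1$.

Let $f_x(\sigma)$ be the indicator that $H'$ accepts $\lambda$. The indicator of agreement is $(1+\chi_x)/2-f_x\chi_x$. Since $z$ is uniform, $\mathbb E[\chi_x]=0$, and so
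$$\Pr[\text{agreement}]=\tfrac12-\mathbb E[f_x\chi_x].\tag{4}$$

**A single state.** For a non-accepting state $q$ of $H'$ and $0\le a<b\le T$, let $g_{q,a,b}$ be the indicator that $\sigma_{a+1}\cdots\sigma_b\in K(q)$. Define
$$\gamma_{q,a,b}(x)=\mathbb E_\sigma\Bigl[g_{q,a,b}\prod_{a<j\le b}(-1)^{\rho_j(x)\sigma_j}\Bigr].$$
Since $K(q)$ is prefix-free,
$$\sum_b|\gamma_{q,a,b}(x)|\le\sum_b\mathbb E_\sigma[g_{q,a,b}]\le1.\tag{5}$$

View $g_{q,a,b}$ as a function of the free bits in $(a,b]$. This function does not depend on $x$, and $\gamma_{q,a,b}(x)$ is its Fourier coefficient at the restriction of $\rho(x)$ to those bits.

Any $\ell$ consecutive bits of $x_ix_i$ at known positions determine $x_i$. If $(a,b]$ is long, the restriction therefore takes each value with probability at most $2^{-\ell d}$. Parseval's identity and $g_{q,a,b}^2=g_{q,a,b}$ then give
$$\mathbb E_x[\gamma_{q,a,b}(x)^2]\le2^{-\ell d}\,\mathbb E_\sigma[g_{q,a,b}].\tag{6}$$

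Put
$$\Delta(x)=\max_{q,a}\sum_{b:\,(a,b]\text{ long}}|\gamma_{q,a,b}(x)|.$$
By Cauchy–Schwarz, (6) and (5),
$$\mathbb E_x[\Delta(x)^2]\le T\sum_{q,a}\ \sum_{b:\,(a,b]\text{ long}}\mathbb E_x[\gamma_{q,a,b}(x)^2]\le T^2N2^{-\ell d}.\tag{7}$$

**The whole stack.** Fix $x$, and let $q_1\cdots q_r$ be the configuration of $H'$ after $x_h\cdots x_1$. Then $r\le k$. The event that $H'$ accepts before the last label does not depend on $z$, so it contributes zero to $\mathbb E_\sigma[f_x\chi_x]$. In particular, this expectation is zero if $r=0$.

Otherwise, by (1), $H'$ first accepts at the last label iff $\sigma\in K(q_1)\cdots K(q_r)$. Such a factorization of $\sigma$ is unique, since the sets are prefix-free. Disjoint intervals of $\sigma$ are independent, so
$$\mathbb E_\sigma[f_x\chi_x]=\sum_{0=\tau_0<\dots<\tau_r=T}\ \prod_{j=1}^r\gamma_{q_j,\tau_{j-1},\tau_j}(x).$$

By Lemma B.2, every term has a long interval. Fix $j$ and consider the terms whose $j$-th interval is long. Take absolute values, relax $\tau_r=T$ to $\tau_r\le T$, and sum over $\tau_r,\tau_{r-1},\dots,\tau_1$ in that order. The sum over $\tau_j$ contributes a factor of at most $\Delta(x)$. By (5), each other sum contributes a factor of at most $1$. Adding over $j$ gives
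$$|\mathbb E_\sigma[f_x\chi_x]|\le k\Delta(x).$$

Finally, (4) and (7) give
$$\Pr[\text{agreement}]\le\tfrac12+k\,\mathbb E_x[\Delta(x)]\le\tfrac12+kT\sqrt{N2^{-\ell d}},$$
and $T\le8h\ell$. ∎

### B.3 Proof of Proposition 5

The states of the MDP are pairs of a position and a label. The MDP emits the labels of $\lambda\sim\mu$, except the last, regardless of the actions. This is Markovian because the labels are independent. The agent's final action is emitted as $z$, and the episode ends. A policy that plays $c$ in the root state $Z_c$ always reaches the goal.

Now fix a flat HRM with $N$ states and a policy as in the statement. Let $u(x)$ be the state of this HRM after $x_h\cdots x_1$. The MDP state before the final action is always the same, so the distribution of $z$ depends only on $u(x)$ and $y=y_1\cdots y_h$.

For each state $u$, let $\theta_u(y)\in[-1,1]$ be the resulting mean of $(-1)^z$. Put $\nu(x)=x_1x_1\cdots x_hx_h$. Since $c_h=1+\langle\nu(x),y\rangle$, the probability of reaching the goal is
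$$\tfrac12-\tfrac12\,\mathbb E_x\bigl[\widehat{\theta}_{u(x)}(\nu(x))\bigr],$$
where $\widehat\theta_u$ denotes the Fourier transform. The map $\nu$ is injective, so Parseval's identity gives
$$\mathbb E_x\bigl[\widehat{\theta}_{u(x)}(\nu(x))^2\bigr]\le2^{-h\ell}\sum_u\sum_x\widehat{\theta}_u(\nu(x))^2\le N2^{-h\ell}.$$
The claim follows by Cauchy–Schwarz. ∎
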